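\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Rinf}{\RR\cup\{+\infty\}}
\newcommand{\EE}{\mathsf{E}\,}
\newcommand{\convZ}{\mathbin{\Box}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}
\newcommand{\finbox}{\hspace*{\fill}$\rule{0.2cm}{0.2cm}$}

\begin{document}

\title{Composition and Convolution Operations\\
That Preserve Integral Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
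\maketitle

\begin{abstract}
Moriguchi and Murota proved that integral convexity is preserved by
convolution with a separable convex function and, for sets, by Minkowski
addition of a box. We extend both theorems to necessary and sufficient
conditions. For functions, we replace convolution by min-plus composition
with an arbitrary kernel acting on some of the variables. This operation
preserves integral convexity exactly when the kernel is integrally convex
and its transpose sends separable convex functions with bounded domain to
separable convex functions. As a consequence we determine the patterns of
shared coordinates under which a convolution of arbitrary integrally convex
functions is integrally convex. For sets, we list all $T\subseteq\ZZ^n$,
bounded or not, whose sum with every integrally convex set is integrally
convex. The finite ones are the boxes when $n\ge5$, but for $n=3,4$ they are
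the sums of a box and an $\ell_1$-ball.
\end{abstract}

{\bf Keywords}:
Discrete convex analysis, Integrally convex function, Min-plus kernel,
Infimal convolution, Minkowski sum

\section{Introduction}

Integral convexity, introduced by Favati and Tardella \cite{FT90}, is shared
by most of the function classes of discrete convex analysis \cite{Mbook},
including separable convex, L$^\natural$-convex and M$^\natural$-convex
functions. It requires that the convex envelopes of $f:\ZZ^n\to\Rinf$ on the
individual unit cubes fit together to form a convex function on $\RR^n$.
A recent survey is \cite{MT23}.

Because the class is so wide, few operations preserve it. Addition does not,
and neither does the {\em convolution}
\[
 (f\convZ\varphi)(y)=\inf\{f(x)+\varphi(y-x)\mid x\in\ZZ^n\},
\]
nor its set version, the {\em Minkowski sum} $S+T$ \cite{Mbook,MS01}.
The positive results closest to our subject are these.

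\begin{itemize}
\item
Moriguchi and Murota \cite{MM19} showed that $f\convZ\varphi$ is integrally
convex if $f$ is integrally convex and $\varphi$ is separable convex. In
particular, adding a box to an integrally convex set gives an integrally
convex set. They also showed that projection preserves integral convexity.

\item
Murota \cite{Mnet} showed that splitting a variable into a sum of new
variables preserves integral convexity, whereas aggregating variables does
not. Other operations are tabulated in \cite{Msurvey}.

\item
Tamura and Tsurumi \cite{TT21} proved the analogue of the convolution theorem
for the subclass of directed discrete midpoint convex functions. For general
Minkowski sums of integrally convex sets, Murota and Tamura \cite{MTsf}
bounded the distance between the sum and its convex hull.
\end{itemize}

We treat convolution, projection and splitting as instances of one operation.
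A {\em kernel} is a function $K:\ZZ^n\times\ZZ^m\to\Rinf$, and its
{\em composition} with $f:\ZZ^l\times\ZZ^n\to\Rinf$ is
\begin{equation}\label{compdef}
 (f\circ K)(w,y)=\inf\{f(w,x)+K(x,y)\mid x\in\ZZ^n\}
 \qquad (w\in\ZZ^l,\ y\in\ZZ^m).
\end{equation}
Convolution is the case $l=0$, $K(x,y)=\varphi(y-x)$. For functions we obtain
the following results.

\begin{itemize}
\item
Composition with $K$ preserves integral convexity for all $l$ if and only if
$K$ is integrally convex and $x\mapsto\min_y\{K(x,y)+\psi(y)\}$ is separable
convex for every separable convex $\psi$ with bounded effective domain
(Theorem~\ref{THkernel}).

\item
In particular, the terms $\varphi_i(y_i-x_i)$ in the theorem of \cite{MM19}
may be replaced by arbitrary integrally convex functions $K_i(x_i,y^{(i)})$,
where the $y^{(i)}$ are disjoint blocks of variables of any size
(Corollary~\ref{COblock}).

\item
Convolutions of integrally convex functions supported on coordinate sets
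$V_1,\dots,V_r$ are always integrally convex if and only if the incidence
graph of these sets is a forest (Theorem~\ref{THforest}). The theorem of
\cite{MM19} is the case of the full set together with the singletons.

\item
If $f$ is unrestricted, separable convexity of $\varphi$ is necessary for
$f\convZ\varphi$ to be always integrally convex (Theorem~\ref{THconverse}).
\end{itemize}

The last item suggests that boxes should be the only sets that can be added
to every integrally convex set. This turns out to be false.

\begin{itemize}
\item
The $\ell_1$-balls of positive radius in $\ZZ^n$ have this property if and
only if $n\le4$. For $n=3,4$, a finite set has it exactly when it is a box
plus an $\ell_1$-ball, and for $n\ge5$ exactly when it is a box
(Corollary~\ref{COfinite}).

\item
There are further unbounded examples in every dimension $n\ge2$.
Theorem~\ref{THsummand} gives the full list.
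\end{itemize}

Two ideas are borrowed from other areas. The sufficiency proof for kernels
glues probability distributions along a common marginal, a classical device
\cite{Vor62}. A polyhedral relative of this step is Margot's projected faces
property, studied by Conforti and Pashkovich \cite{CP16}. Admitting the
passive variables $w$ in \eqref{compdef}, and recovering $K$ from the
identity relation, follows the model of Choi's theorem on completely positive
maps \cite{Choi75}.

Section~\ref{SCprelim} collects the tools we need. Kernels are characterized
in Section~\ref{SCcomp}, and convolutions and Minkowski sums are studied in
Section~\ref{SCconv}. Section~\ref{SCconcl} compares the results with the
earlier ones.

\section{Preliminaries}
\label{SCprelim}

\subsection{Notation and conventions}

We write $[n]=\{1,\dots,n\}$, $e^i$ for the $i$th unit vector, $\overline S$
for the convex hull of $S$, and $\dom f=\{x\mid f(x)<+\infty\}$. The indicator
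function $\delta_S$ is $0$ on $S$ and $+\infty$ elsewhere. A {\em box} is a
product of nonempty, possibly unbounded, intervals of integers. For
$u\in\RR^n$ let
\[
 N(u)=\{z\in\ZZ^n\mid \lfloor u_i\rfloor\le z_i\le\lceil u_i\rceil
 \ (i\in[n])\}.
\]
A box of this form is called a {\em cell}. The $\ell_1$-ball of integer radius
$k\ge0$ is $D_k=\{z\in\ZZ^n\mid\|z\|_1\le k\}$.

A function is {\em separable} if it has the form $\sum_i\varphi_i(x_i)$ with
$\varphi_i:\ZZ\to\Rinf$. It is {\em separable convex} if the $\varphi_i$ can
be chosen so that $\dom\varphi_i$ is an interval and
$\varphi_i(t-1)+\varphi_i(t+1)\ge2\varphi_i(t)$ for all $t$. The constant
$+\infty$ counts as both separable convex and integrally convex.

\subsection{Integral convexity}

It is convenient to write convex combinations as expectations. All random
vectors below take finitely many integer values, and a ``value'' is one taken
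with positive probability. We call $X$ {\em local} if all its values lie in
$N(\EE X)$. Three properties are immediate from the definition.
\begin{itemize}
\item[(L1)] $(X,Y)$ is local if and only if $X$ and $Y$ are local.
\item[(L2)] If $X$ is local, the distribution of each $X_i$ is determined by
$\EE X_i$.
\item[(L3)] If $X$ is local, the smallest box containing its values is
$N(\EE X)$.
\end{itemize}
The local convex extension of $f:\ZZ^n\to\Rinf$ is
\[
 \tilde f(u)=\min\{\EE f(X)\mid X\text{ local},\ \EE X=u\}\qquad(u\in\RR^n),
\]
and $f$ is {\em integrally convex} if $\tilde f$ is convex. A set
$S\subseteq\ZZ^n$ is integrally convex if $\delta_S$ is, that is, if
$u\in\overline{S\cap N(u)}$ for all $u\in\overline S$. An integrally convex
function satisfies
\begin{equation}\label{midpt}
 2f(z)\le f(x)+f(x')\qquad(x,x',z\in\ZZ^n,\ x+x'=2z).
\end{equation}

\begin{lemma}\label{LMlocal}
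A function $f$ is integrally convex if and only if, for every random vector
$X$ with values in $\dom f$, there is a local $X'$ with $\EE X'=\EE X$ and
$\EE f(X')\le\EE f(X)$.
\end{lemma}
\begin{proof}
The condition says that $\tilde f(\EE X)\le\EE f(X)$. If $\tilde f$ is convex,
this is Jensen's inequality. Conversely, let $u,u'\in\dom\tilde f$, and let
$X$ be the mixture, with weights $\lambda$ and $1-\lambda$, of local vectors
attaining $\tilde f(u)$ and $\tilde f(u')$. The condition gives
$\tilde f(\lambda u+(1-\lambda)u')\le
\lambda\tilde f(u)+(1-\lambda)\tilde f(u')$.
\end{proof}

We call such an $X'$ a {\em localization} of $X$ for $f$. The next facts are
standard (see \cite{Mbook,Msurvey,MT23}) and will often be used without
comment.

\begin{proposition}\label{PRbasic}\
\begin{enumerate}
\item[\rm(1)]
Integral convexity is preserved by integer translations, by permutations and
sign changes of the variables, by direct sums $f_1(x)+f_2(y)$, and by adding a
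separable convex function, in particular by restricting to a box.
\item[\rm(2)]
Every subset of a cell is integrally convex. So is the set of integer
solutions of a totally unimodular system with integer right-hand side, and so
is the function $(x,y)\mapsto\varphi(y-x)$ for univariate convex $\varphi$.
\item[\rm(3)]
An increasing union of integrally convex sets is integrally convex.
\item[\rm(4)]
If $S$ is integrally convex, then $\overline S$ is closed and
$S=\overline S\cap\ZZ^n$. Every edge of $\overline S$ is parallel to a
$\{0,\pm1\}$-vector.
\end{enumerate}
\end{proposition}

\begin{theorem}[{\cite[Theorem 2.1]{MT23}}]\label{THmid}
A nonempty set $S\subseteq\ZZ^n$ is integrally convex if and only if
$u\in\overline{S\cap N(u)}$ for every midpoint $u=(x+x')/2$ of points
$x,x'\in S$ with $\|x-x'\|_\infty\ge2$.
\end{theorem}

\begin{theorem}[\cite{MM19}]\label{THMM}\
\begin{enumerate}
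\item[\rm(1)]
If $f(x,y)$ is integrally convex and $g(x)=\inf_yf(x,y)$ is never $-\infty$,
then $g$ is integrally convex.
\item[\rm(2)]
If $f$ is integrally convex, $\varphi$ is separable convex, and
$f\convZ\varphi$ is never $-\infty$, then $f\convZ\varphi$ is integrally
convex. In particular, $S+B$ is integrally convex for every integrally convex
set $S$ and every box $B$.
\end{enumerate}
\end{theorem}

\subsection{A test for separability}

\begin{lemma}\label{LMsep}
Let $\varphi$ be integrally convex. Suppose that
\begin{equation}\label{swap}
 \varphi(z)+\varphi(z')\le\varphi(x)+\varphi(x')
\end{equation}
whenever $x,x',z,z'$ lie in a common cell, $x,x'\in\dom\varphi$, $z\ne z'$ and
$x+x'=z+z'$. Then $\varphi$ is separable convex.
\end{lemma}
\begin{proof}
Assume $\dom\varphi\ne\emptyset$, and let $Q$ be a cell. By \eqref{swap}, the
set $Q\cap\dom\varphi$ is closed under exchanging a component between two of
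its points. Hence it is a box or empty.

Let $x,x'\in\dom\varphi$ and $u=x+\varepsilon(x'-x)$ with small
$\varepsilon>0$. There is a local vector with mean $u$ and values in
$\dom\varphi$. By (L3), the box $N(u)\cap\dom\varphi$ is all of $N(u)$. Thus
moving any component of $x$ one unit toward $x'$ keeps the point in
$\dom\varphi$. By repetition, $\dom\varphi$ contains the smallest box
containing $x$ and $x'$. So $\dom\varphi$ is a box.

On each unit square of this box, \eqref{swap} applies to the two diagonals in
both orders. Hence all mixed second differences of $\varphi$ vanish, and
$\varphi$ is separable. The summands are convex by \eqref{midpt}.
\end{proof}

\section{Composition Operation}
\label{SCcomp}

In this section $K:\ZZ^n\times\ZZ^m\to\Rinf$, where $n\ge1$ and $m\ge0$.

\subsection{Results for kernels}

\begin{theorem}\label{THkernel}
The following conditions on $K$ are equivalent.
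\begin{enumerate}
\item[\rm(a)]
For every $l\ge0$ and every integrally convex $f$ on $\ZZ^l\times\ZZ^n$, the
composition $f\circ K$ is integrally convex, provided that it is never
$-\infty$.
\item[\rm(b)]
For every $l\ge0$ and every integrally convex $f$ on $\ZZ^l\times\ZZ^n$, the
sum $f(w,x)+K(x,y)$ is integrally convex in $(w,x,y)$.
\item[\rm(c)]
$K$ is integrally convex, and $x\mapsto\min_y\{K(x,y)+\psi(y)\}$ is separable
convex for every separable convex $\psi$ with bounded effective domain.
\item[\rm(d)]
$K$ is integrally convex, and for every cell $Q\subseteq\ZZ^m$ and every
$p\in\RR^m$ the function
\[
 \kappa_{Q,p}(x)=\min\{K(x,y)-p\cdot y\mid y\in Q\}
\]
is separable.
\end{enumerate}
\end{theorem}

We prove the theorem in Section~\ref{SCprfkernel}, after some consequences and
examples.

\begin{corollary}\label{COblock}
Let $y=(y^{(1)},\dots,y^{(n)})$ be divided into disjoint, possibly empty,
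blocks, and let
\begin{equation}\label{block}
 K(x,y)=\sum_{i=1}^nK_i(x_i,y^{(i)})
\end{equation}
with each $K_i$ integrally convex. Then $K$ satisfies {\rm(a)} and {\rm(b)}.
In particular, the sum of two integrally convex functions having at most one
variable in common is integrally convex.
\end{corollary}
\begin{proof}
$K$ is a direct sum, so it is integrally convex. A cell $Q$ is a product of
cells, one for each block. The minimization defining $\kappa_{Q,p}(x)$
therefore splits into $n$ problems, of which the $i$th involves only $x_i$.
This gives (d). The last assertion is (b) with $n=1$, or the direct sum if no
variable is shared.
\end{proof}

\begin{remark}
Taking $K_i=\varphi_i(y_i-x_i)$ gives Theorem~\ref{THMM}(2). Taking for $K_i$
the indicator function of $x_i=\sum_jy^{(i)}_j$ gives the splitting theorem
\cite[Proposition 4.4]{Mnet}. Neither result is used in the proof of
Theorem~\ref{THkernel}, although the projection theorem,
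Theorem~\ref{THMM}(1), is.
\finbox
\end{remark}

Condition (d) admits kernels that are not of the form \eqref{block}, and it
does not follow from integral convexity of $K$.

\begin{example}
Let $K$ be the indicator function of
\[
 \{(x_1,x_2,y)\in\ZZ^3\mid x_1\le y\le x_2,\ \ x_1\le0\le x_2\}.
\]
The system is totally unimodular, so $K$ is integrally convex. A cell
$Q\subseteq\ZZ$ consists either of nonnegative or of nonpositive integers. In
the first case the constraint $x_1\le y$ is redundant on $Q$, and in the second
case $y\le x_2$ is. So $\kappa_{Q,p}$ is separable, and $K$ preserves integral
convexity although $y$ is tied to both $x_1$ and $x_2$.

If the constraints $x_1\le0\le x_2$ are dropped, $K$ is still integrally
convex. But for $Q=\{0,1\}$ the set $\dom\kappa_{Q,p}$ contains $(0,0)$ and
$(1,1)$ and not $(1,0)$. This kernel therefore fails (a).
\finbox
\end{example}

\subsection{Proof of Theorem~\ref{THkernel}}
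\label{SCprfkernel}

The implication (b)$\Rightarrow$(a) follows from Theorem~\ref{THMM}(1), and
(c)$\Rightarrow$(d) follows by taking $\psi(y)=\delta_Q(y)-p\cdot y$. Three
implications remain.

\medskip
{\bf (a)$\Rightarrow$(b).}
Define $f^+((w,v),x)$ to be $f(w,x)$ if $v=x$ and $+\infty$ otherwise. If
$(W',X')$ is local, so is $(W',X',X')$. Hence $f^+$ is integrally convex by
Lemma~\ref{LMlocal}. Now apply (a) to
$(f^+\circ K)((w,v),y)=f(w,v)+K(v,y)$.

\medskip
{\bf (b)$\Rightarrow$(c).}
The choice $l=0$, $f=0$ shows that $K$ is integrally convex. Put
$\kappa(x)=\min_y\{K(x,y)+\psi(y)\}$, which is never $-\infty$. Adding
$\psi(y)$ to the sum in (b) and projecting out $y$, we see that
$f(w,x)+\kappa(x)$ is integrally convex for every integrally convex $f$. In
particular $\kappa$ is integrally convex.

Let $x,x',z,z'$ be as in Lemma~\ref{LMsep} for $\kappa$, put $u=(x+x')/2$, and
consider
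\[
 S=\{(0,x),\ (1,z),\ (1,z'),\ (2,x')\}\subseteq\ZZ\times\ZZ^n .
\]
The only pair in $S$ at $\ell_\infty$-distance at least $2$ is $(0,x),(2,x')$.
Its midpoint $(1,u)$ is also the midpoint of $(1,z)$ and $(1,z')$, and these
two points form $S\cap N((1,u))$. So $S$ is integrally convex by
Theorem~\ref{THmid}, and hence so is $\delta_S+\kappa$. The local convex
extension of this function at $(1,u)$ equals $(\kappa(z)+\kappa(z'))/2$, and by
convexity it is at most $(\kappa(x)+\kappa(x'))/2$. Lemma~\ref{LMsep} now shows
that $\kappa$ is separable convex.

\medskip
{\bf (d)$\Rightarrow$(b).}
We verify the condition of Lemma~\ref{LMlocal}. Let $(W,X,Y)$ take values in
the effective domain of the sum, and put $\bar y=\EE Y$ and $Q=N(\bar y)$. Let
$(W',X')$ be a localization of $(W,X)$ for $f$, and let $(X'',Y'')$ be a
localization of $(X,Y)$ for $K$.

The vectors $X'$ and $X''$ may have different distributions, but by (L2) their
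components have the same distributions. Since $\kappa_{Q,p}$ is separable and
$Y''$ takes values in $Q$, we get, for every $p\in\RR^m$,
\begin{equation}\label{keyineq}
 \EE\kappa_{Q,p}(X')=\EE\kappa_{Q,p}(X'')
 \le\EE K(X'',Y'')-p\cdot\bar y\le\EE K(X,Y)-p\cdot\bar y .
\end{equation}
In particular, for each value $x$ of $X'$ the finite set
\[
 G_x=\{(y,K(x,y))\mid y\in Q,\ K(x,y)<+\infty\}
\]
is nonempty. Let $\mu_x$ be the probability that $X'=x$, and define
\[
 P=\sum_x\mu_x\overline{G_x},\qquad q(v)=\inf\{t\mid(v,t)\in P\}.
\]
Then $P$ is a nonempty polytope, $q$ is a proper polyhedral convex function,
and $\min_v\{q(v)-p\cdot v\}=\EE\kappa_{Q,p}(X')$. As $q$ equals its
biconjugate, \eqref{keyineq} yields
\[
 q(\bar y)=\sup_p\{p\cdot\bar y+\EE\kappa_{Q,p}(X')\}\le\EE K(X,Y).
\]
Hence $(\bar y,q(\bar y))\in P$. By the definition of $P$, there are
probability distributions $\nu_x$ on $\{y\in Q\mid K(x,y)<+\infty\}$ such that
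\[
 \sum_{x,y}\mu_x\nu_x(y)\,y=\bar y,\qquad
 \sum_{x,y}\mu_x\nu_x(y)K(x,y)\le\EE K(X,Y).
\]
Given $(W',X')$, draw $Y'$ from $\nu_{X'}$. Then $Y'$ is local with mean
$\bar y$. By (L1), $(W',X',Y')$ is local. It has the same mean as $(W,X,Y)$,
and
\[
 \EE f(W',X')+\EE K(X',Y')\le\EE f(W,X)+\EE K(X,Y).
\]
This proves (b). \qed

\section{Convolution Operation}
\label{SCconv}

\subsection{Results for functions}

The convolution of $f_1,\dots,f_r:\ZZ^n\to\Rinf$ is
\[
 (f_1\convZ\cdots\convZ f_r)(x)=
 \inf\Bigl\{\sum_{j=1}^rf_j(z^{(j)})\Bigm|
 \sum_{j=1}^rz^{(j)}=x,\ z^{(j)}\in\ZZ^n\Bigr\}.
\]
We say that $f$ is {\em supported on} $V\subseteq[n]$ if $x_i=0$ for all
$x\in\dom f$ and $i\notin V$. The {\em incidence graph} of
$V_1,\dots,V_r\subseteq[n]$ is the bipartite graph in which $i\in[n]$ is joined
to $j\in[r]$ when $i\in V_j$.

\begin{theorem}\label{THforest}
For nonempty sets $V_1,\dots,V_r\subseteq[n]$ the following are equivalent.
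\begin{enumerate}
\item[\rm(a)]
Whenever each $f_j$ is integrally convex and supported on $V_j$, the
convolution $f_1\convZ\cdots\convZ f_r$ is integrally convex, provided that it
is never $-\infty$.
\item[\rm(b)]
The incidence graph of $V_1,\dots,V_r$ is a forest.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (b). Besides $x_1,\dots,x_n$, introduce a variable $z_{ij}$ for each
edge $ij$. To the node $j\in[r]$ attach $f_j$, viewed as a function of
$(z_{ij}\mid i\in V_j)$. To the node $i\in[n]$ attach the indicator function of
$x_i=\sum_jz_{ij}$. All these functions are integrally convex. Two of them
share one variable if their nodes are adjacent, and none otherwise.

The nodes of a forest can be ordered so that each has at most one earlier
neighbor. Adding the functions in this order, we see from
Corollary~\ref{COblock} that their sum is integrally convex. Its projection to
$x$ is the convolution, so (a) follows from Theorem~\ref{THMM}(1).

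Conversely, let $i_1,j_1,i_2,j_2,\dots,i_t,j_t,i_1$ be a cycle, where $t\ge2$.
Put $d_k=e^{i_k}-e^{i_{k+1}}$ for $k<t$ and $d_t=e^{i_t}+e^{i_1}$. Let
$f_{j_k}=\delta_{\{0,d_k\}}$, and let the other functions be $\delta_{\{0\}}$.
The convolution is the indicator function of $\sum_k\{0,d_k\}$. This set
contains $0$ and $2e^{i_1}$. It does not contain $e^{i_1}$, because all its
points have even component sum. So it is not integrally convex.
\end{proof}

The counterexample extends \cite[Example 3.15]{Mbook} and
\cite[Example 4.12]{MS01}, which use two and three segments. A separable convex
function is a convolution of functions supported on singletons, so
Theorem~\ref{THMM}(2) corresponds to the tree given by
$[n],\{1\},\dots,\{n\}$. When one factor is an arbitrary integrally convex
function on $\ZZ^n$, no individual nonseparable function can serve as the other.

\begin{theorem}\label{THconverse}
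Let $\varphi:\ZZ^n\to\Rinf$. If $f\convZ\varphi$ is integrally convex for every
integrally convex $f$ with $|\dom f|\le2$, then $\varphi$ is separable convex.
\end{theorem}
\begin{proof}
Taking $f=\delta_{\{0\}}$ shows that $\varphi$ is integrally convex. Let
$x,x',z,z'$ be as in Lemma~\ref{LMsep}. Then $d=z-z'$ is a nonzero
$\{0,\pm1\}$-vector. For $\tau\in\RR$ define $f(0)=0$, $f(d)=\tau$, and
$f=+\infty$ elsewhere. Then
\[
 (f\convZ\varphi)(y)=\min\{\varphi(y),\ \varphi(y-d)+\tau\}
\]
is integrally convex. Since $z$ is the midpoint of $x$ and $x'+d$,
\eqref{midpt} gives
\begin{equation}\label{twopoint}
 2\min\{\varphi(z),\ \varphi(z')+\tau\}\le\varphi(x)+\varphi(x')+\tau .
\end{equation}
Letting $\tau\to+\infty$ and $\tau\to-\infty$ shows that $\varphi(z)$ and
$\varphi(z')$ are finite. The choice $\tau=\varphi(z)-\varphi(z')$ turns
\eqref{twopoint} into \eqref{swap}, and Lemma~\ref{LMsep} applies.
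\end{proof}

\subsection{Results for sets}

Call a nonempty set $T\subseteq\ZZ^n$ a {\em universal summand} if $S+T$ is
integrally convex for every integrally convex $S\subseteq\ZZ^n$. Coordinate $i$
is {\em free} if $T+\ZZ e^i=T$. If $T=T'\times\ZZ^r$, then
$S+T=(S'+T')\times\ZZ^r$, where $S'$ is the projection of $S$. By
Theorem~\ref{THMM}(1), $T$ is a universal summand if and only if $T'$ is. We may
therefore discard free coordinates.

The classification involves sets of the form
\begin{equation}\label{Tform}
 \Bigl\{x\in\ZZ^n\Bigm|
 \sum_{i\in I}s_ix_i+\sum_{j\in J}\dist(x_j,B_j)\le k\Bigr\}.
\end{equation}
Here $(I,J)$ is a partition of $[n]$ into possibly empty parts,
$s_i\in\{\pm1\}$, $k\in\ZZ$, each $B_j$ is a nonempty interval of integers, and
$\dist(t,B_j)=\min_{b\in B_j}|t-b|$. For $I=\emptyset$ and $k\ge0$, this set is
$(B_1\times\dots\times B_n)+D_k$.

\begin{theorem}\label{THsummand}
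For a nonempty set $T\subseteq\ZZ^n$ without free coordinates, the following
are equivalent.
\begin{enumerate}
\item[\rm(a)] $T$ is a universal summand.
\item[\rm(b)] $\{0,d\}+T$ is integrally convex for every $d\in\{0,\pm1\}^n$.
\item[\rm(c)] $T$ is of one of the following types:
\begin{enumerate}
\item[\rm(T1)] a box;
\item[\rm(T2)] an integrally convex set with $\dim\overline T=n=2$;
\item[\rm(T3)] a slab $\{x\in\ZZ^n\mid\alpha\le s\cdot x\le\beta\}$, where
$s\in\{\pm1\}^n$, $\alpha,\beta\in\ZZ$ and $\beta-\alpha\ge n-1$;
\item[\rm(T4)] a set \eqref{Tform} with $n\le4$ or $|J|\le2$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
The set $\{0,d\}$ lies in a cell, so (a) implies (b). We prove
(c)$\Rightarrow$(a) in Section~\ref{SCsuff} and (b)$\Rightarrow$(c) in
Section~\ref{SCnec}.
\end{proof}

For $n\ge2$, slabs and sets \eqref{Tform} with $I\ne\emptyset$ are infinite.
The finite case thus takes a simple form.

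\begin{corollary}\label{COfinite}
The finite universal summands in $\ZZ^n$ are
\begin{itemize}
\item for $n=2$, the finite boxes and the finite integrally convex sets not
contained in a line;
\item for $n=3,4$, the sets $B+D_k$ with $B$ a finite box and $k\ge0$;
\item for $n=1$ and for $n\ge5$, the finite boxes.
\end{itemize}
\end{corollary}

\begin{example}
Let $S=\{0,\mathbf 1\}\subseteq\ZZ^n$, where $\mathbf1=(1,\dots,1)$. The points
$e^1$ and $\mathbf1+e^2$ of $S+D_1$ have midpoint
$u=(1,1,\frac12,\dots,\frac12)$. The set $(S+D_1)\cap N(u)$ consists of
$\mathbf1$ and the points $\mathbf1-e^j$ with $j\ge3$. Its convex hull contains
$u$ exactly when $n\le4$.
\finbox
\end{example}

\begin{remark}
It is observed in \cite{MM19} that the $\ell_1$-distance from an integrally
convex set $S$ is an integrally convex function. Its sublevel sets are the sets
$S+D_k$. By Corollary~\ref{COfinite}, they are integrally convex for all $S$ and
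$k$ if and only if $n\le4$. Note also that $\delta_{D_1}$ is not separable for
$n\ge2$, so Theorem~\ref{THconverse} has no literal counterpart for sets.
\finbox
\end{remark}

\subsection{Proof of Theorem~\ref{THsummand}: sufficiency}
\label{SCsuff}

Let $S\subseteq\ZZ^n$ be a nonempty integrally convex set. Type (T1) is covered
by Theorem~\ref{THMM}(2). The other types are handled by four lemmas.

\begin{lemma}
If $T$ is of type {\rm(T2)}, then $S+T$ is integrally convex.
\end{lemma}
\begin{proof}
By intersecting $S$ and $T$ with large boxes and using
Proposition~\ref{PRbasic}(3), we may assume that both are finite. The edges of
the lattice polygon $P=\overline S+\overline T$ are parallel to
$\{0,\pm1\}$-vectors, so they cross grid lines only at integer points. Hence the
intersection of $P$ with each unit square has integer vertices, and
$P\cap\ZZ^2$ is integrally convex. It remains to show that every
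$x\in P\cap\ZZ^2$ lies in $S+T$.

Put $T'=x-T$ and choose $u\in\overline S\cap\overline{T'}$. Both $S\cap N(u)$
and $T'\cap N(u)$ have $u$ in their convex hulls. If they were disjoint, $N(u)$
would have four points and they would be its two diagonals. Since $N(u')=N(u)$
for $u'$ near $u$, the convex set $\overline{T'}$ would then be contained in a
line near $u$. This contradicts $\dim\overline T=2$. So $S\cap T'\ne\emptyset$,
that is, $x\in S+T$.
\end{proof}

\begin{lemma}
If $T$ is of type {\rm(T3)}, then $S+T$ is integrally convex.
\end{lemma}
\begin{proof}
Let $x,x'\in S$ with $s\cdot x<s\cdot x'$, and let $u=x+\varepsilon(x'-x)$ with
small $\varepsilon>0$. Some $x''\in S\cap N(u)$ satisfies
$s\cdot x''\ge s\cdot u>s\cdot x$, and $\|x''-x\|_\infty\le1$. Thus consecutive
elements of $\{s\cdot x\mid x\in S\}$ differ by at most $n$. Adding
$\{\alpha,\dots,\beta\}$ to this set gives an interval $\Lambda$ of integers.
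Hence $S+T=\{x\in\ZZ^n\mid s\cdot x\in\Lambda\}$, which is integrally convex by
Proposition~\ref{PRbasic}(2).
\end{proof}

\begin{lemma}\label{LMball}
If $n\le4$, then $U=S+D_1$ is integrally convex.
\end{lemma}
\begin{proof}
Let $z$ be the midpoint of $x+v$ and $x'+v'$, where $x,x'\in S$ and
$v,v'\in D_1$. By Theorem~\ref{THmid} it suffices to show that
$z\in\overline{U\cap N(z)}$. If $v$ and $v'$ both lie in a box
$L=\{0,\pm e^i\}$, this holds because $S+L$ is an integrally convex subset of
$U$. Otherwise we may assume by symmetry that $v=e^1$ and $v'=e^2$. Put
$u=(x+x')/2$, so that $z=u+(e^1+e^2)/2$. Let $X$ be a local vector with mean $u$
and values in $S$.

{\bf Case 1} ($u_1$ or $u_2$ is an integer). Say $u_2\in\ZZ$. If
$u_1\notin\ZZ$, let $\mathcal A$ be the event $X_1=\lfloor u_1\rfloor$. If
$u_1\in\ZZ$, let $\mathcal A$ be decided by a fair coin. In both cases
$\mathcal A$ has probability $1/2$. Put $Z=X+e^1$ on $\mathcal A$ and $Z=X+e^2$
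otherwise. Then $Z$ has mean $z$ and values in $U$. We have
$Z_2\in\{u_2,u_2+1\}$. Also $Z_1=z_1$ if $u_1\notin\ZZ$, and
$Z_1\in\{u_1,u_1+1\}$ if $u_1\in\ZZ$. So $Z$ is local, as required.

{\bf Case 2} (neither is an integer). After a translation,
$u=(\frac12,\frac12,u^*)$ and $z=(1,1,u^*)$. We must show that
$u^*\in\overline V$, where
\[
 V=\{y\in N(u^*)\mid(1,1,y)\in U\}.
\]
Since $\EE(X_1+X_2)=1$, the events $(X_1,X_2)=(0,0)$ and $(X_1,X_2)=(1,1)$ are
equally likely. Hence $u^*$ is a convex combination of
\begin{itemize}
\item points $y$ such that $(0,1,y)$ or $(1,0,y)$ lies in $S\cap N(u)$, and
\item midpoints $(y+y')/2$ such that $(0,0,y)$ and $(1,1,y')$ lie in
$S\cap N(u)$.
\end{itemize}
Points of the first kind belong to $V$. For the second kind, $V$ contains every
point of $N(u^*)$ within $\ell_1$-distance $1$ of $y'$. Moreover
$\|y-y'\|_1\le n-2\le2$. If $\|y-y'\|_1\le1$, then $y,y'\in V$. Otherwise $y$
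and $y'$ are opposite corners of a unit square whose other two corners lie in
$V$. Either way $(y+y')/2\in\overline V$.
\end{proof}

\begin{lemma}\label{LMwedge}
If $T$ has the form \eqref{Tform} with $I\ne\emptyset$ and $|J|\le2$, then $S+T$
is integrally convex.
\end{lemma}
\begin{proof}
For $y\in\ZZ^J$ let
\[
 g(y)=\inf_{x\in S}\Bigl\{-\sum_{i\in I}s_ix_i
       +\sum_{j\in J}\dist(y_j-x_j,B_j)\Bigr\}.
\]
Then $S+T=\{x\mid\sum_{i\in I}s_ix_i+g(x_J)\le k\}$, and
$g(y)\le g(y')+\|y-y'\|_1$. If $g$ takes the value $-\infty$, it does so
everywhere and $S+T=\ZZ^n$. Otherwise $g$ is integer-valued, and it is
integrally convex by Corollary~\ref{COblock}. The set $S+T$ arises from
\[
 H=\{(t,y)\in\ZZ\times\ZZ^J\mid t+g(y)\le k\}
\]
by composition with the indicator function of $t=\sum_{i\in I}s_ix_i$. By
Corollary~\ref{COblock} again, it suffices to prove that $H$ is integrally
convex.

Let $(\theta,u)\in\overline H$ and $H_u=H\cap(\ZZ\times N(u))$. Then
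\[
 H_u=G+\{(t,0)\mid t\in\ZZ,\ t\le0\},\qquad
 G=\{(k-g(y),y)\mid y\in N(u)\}.
\]
Convexity of $\tilde g$ gives $\theta\le k-\tilde g(u)$, and the definition of
$\tilde g$ gives $(k-\tilde g(u),u)\in\overline G$. So
$(\theta,u)\in\overline{H_u}$, and it is enough to show that $H_u$ is integrally
convex.

If the values of $g$ on $N(u)$ differ by at most $1$, then $G$ lies in a cell
and Theorem~\ref{THMM}(2) applies. Otherwise, as $|J|\le2$, the cell $N(u)$ is a
square, and $g$ takes values $\gamma$ and $\gamma+2$ at two opposite corners and
$\gamma+1$ at the other two. Thus $g$ is affine on $N(u)$ with gradient in
$\{\pm1\}^2$. The set $H_u$ is then cut out of a box by one inequality with
coefficients $\pm1$, so it is integrally convex.
\end{proof}

We can now finish type (T4). If $I=\emptyset$, then $n\le4$ and $T$ is the sum
of a box and $k\ge0$ copies of $D_1$. So $T$ is a universal summand by
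Theorem~\ref{THMM}(2) and Lemma~\ref{LMball}. If $I\ne\emptyset$ and $|J|\le2$,
we use Lemma~\ref{LMwedge}. The remaining case is $|I|=1$, $|J|=3$, say $I=\{1\}$
and $s_1=1$. For $r\ge0$, the universal summand
$(\{k-r\}\times B_2\times B_3\times B_4)+D_r$ is described by
\[
 x_1+\sum_{j=2}^4\dist(x_j,B_j)\le k,\qquad
 -x_1+\sum_{j=2}^4\dist(x_j,B_j)\le2r-k .
\]
These sets increase to $T$, so $S+T$ is integrally convex by
Proposition~\ref{PRbasic}(3). \qed

\subsection{Proof of Theorem~\ref{THsummand}: necessity}
\label{SCnec}

Let $T$ satisfy (b) and have no free coordinate. Taking $d=0$ shows that $T$ is
integrally convex. If $n=1$, it is a box. If $n=2$ and $T$ is of neither type
(T1) nor type (T2), then after a sign change it lies on a line of direction
$(1,1)$ and contains two points $x$ and $x+(1,1)$. The set $\{0,(1,-1)\}+T$
contains $x+(1,1)$ and $x+(1,-1)$, but by parity it does not contain $x+(1,0)$.
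This contradicts (b).

From now on $n\ge3$. We study the support function and its effective domain,
\[
 h(c)=\sup\{c\cdot x\mid x\in T\},\qquad C=\{c\in\RR^n\mid h(c)<+\infty\}.
\]
For $i\in[n]$ and $\sigma\in\{\pm1\}$ define
\[
 F_{i,\sigma}=\{c\in[-1,1]^n\mid c_i=\sigma\},\qquad
 T_{i,\sigma}=\{x\in\ZZ^n\mid c\cdot x\le h(c)\ \ (c\in F_{i,\sigma})\}.
\]
By Proposition~\ref{PRbasic}(4),
\begin{equation}\label{Tcap}
 T=\{x\in\ZZ^n\mid c\cdot x\le h(c)\ \ (c\in C)\}
  =\bigcap_{i,\sigma}T_{i,\sigma}.
\end{equation}
As $T$ has no free coordinate, the convex cone $C$ lies in no coordinate
hyperplane. We first determine $h$ on each facet $F_{i,\sigma}$ of the cube,
then the shape of $C$, and finally $T$.

\begin{lemma}\label{LMfacet}
Suppose that $C\cap F_{i,\sigma}\ne\emptyset$. Then:
\begin{enumerate}
\item[\rm(1)] $C\cap F_{i,\sigma}$ is a product of closed real intervals with
endpoints in $\{0,\pm1\}$, and $h$ is separable on it;
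\item[\rm(2)] $T_{i,\sigma}$ has the form \eqref{Tform}, and the inequalities
with $c\in F_{i,\sigma}\cap\{0,\pm1\}^n$ suffice to define it.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $(i,\sigma)=(1,1)$. For nonempty $U\subseteq\ZZ\times\ZZ^{n-1}$
put
\[
 g_U(y)=\inf\{-t+\|y-v\|_1\mid(t,v)\in U\}\qquad(y\in\ZZ^{n-1}).
\]
We have $g_U(y)\le g_U(y')+\|y-y'\|_1$, so $g_U$ is either identically $-\infty$
or integer-valued. In the latter case it is integrally convex whenever $U$ is,
by Corollary~\ref{COblock}. Let $g=g_T$. For $q\in[-1,1]^{n-1}$ we have
$\sup_y\{q\cdot y-\|y-v\|_1\}=q\cdot v$, and therefore
\begin{equation}\label{hconj}
 h(1,q)=\sup\{q\cdot y-g(y)\mid y\in\ZZ^{n-1}\}.
\end{equation}
By hypothesis this is finite for some $q$, so $g$ is integer-valued.

We claim that $g$ is separable. Let $\{x,x'\}$ and $\{z,z'\}$ be the diagonals
of a unit square in $\ZZ^{n-1}$. For $\tau\in\{0,\pm1\}$ and $d=(-\tau,z-z')$,
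the function
\[
 g_{\{0,d\}+T}(y)=\min\{g(y),\ g(y-z+z')+\tau\}
\]
is integrally convex by (b). Applying \eqref{midpt} to $x$ and $x'+z-z'$ gives
\[
 2\min\{g(z),\ g(z')+\tau\}\le g(x)+g(x')+\tau .
\]
If $|g(z)-g(z')|\le1$, we may take $\tau=g(z)-g(z')$ and obtain
$g(z)+g(z')\le g(x)+g(x')$. Otherwise $|g(z)-g(z')|=2$, and the Lipschitz bound
forces $g(x)=g(x')=(g(z)+g(z'))/2$, so the same inequality holds. Interchanging
the diagonals gives equality. Thus all mixed second differences of $g$ vanish,
which proves the claim.

Each univariate summand of $g$ is convex, with increments in $\{0,\pm1\}$. Up
to an additive constant, such a function is either $t\mapsto\pm t$ or the
distance from a nonempty interval, which may be all of $\ZZ$. Hence, indexing
$y$ by $2,\dots,n$,
\[
 g(y)=\sum_{j\in I\setminus\{1\}}s_jy_j+\sum_{j\in J}\dist(y_j,B_j)-k
\]
for data as in \eqref{Tform} with $1\in I$ and $s_1=1$. By \eqref{hconj}, for
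$c\in F_{1,1}$,
\[
 h(c)=\begin{cases}
 k+\sum_{j\in J}\sup_{b\in B_j}c_jb&\text{if $c_j=s_j$ for all $j\in I$},\\
 +\infty&\text{otherwise}.
 \end{cases}
\]
This gives (1). Assertion (2) follows from
\[
 \max_{|c_j|\le1}\Bigl\{c_jx_j-\sup_{b\in B_j}c_jb\Bigr\}=\dist(x_j,B_j),
\]
where the maximum is attained at some $c_j\in\{0,\pm1\}$.
\end{proof}

\begin{lemma}\label{LMcone}
At least one of the following holds:
\begin{enumerate}
\item[\rm(i)] $C=\RR s$ for some $s\in\{\pm1\}^n$;
\item[\rm(ii)] $C\subseteq\cone F_{i,\sigma}$ for some $(i,\sigma)$;
\item[\rm(iii)] $C=C_1\times\dots\times C_n$, where each $C_i$ is $\RR$,
$[0,\infty)$ or $(-\infty,0]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r=\dim C\ge1$. If $r=1$, then $C$ is a ray or a line. By
Lemma~\ref{LMfacet}(1) it is spanned by a $\{0,\pm1\}$-vector, and this vector
has no zero component. So (i) or (ii) holds.

Let $r\ge2$. The cone $C$ is the union of the closed cones
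$\cone(C\cap F_{i,\sigma})$. Call $(i,\sigma)$ {\em full} if its cone has
dimension $r$. The cones of the full pairs cover a dense subset of $C$, and
hence all of $C$.

Suppose first that some index $i$ satisfies
\begin{equation}\label{dominant}
 |c_i|=\|c\|_\infty\qquad\text{for all }c\in C.
\end{equation}
Then $c_i$ does not vanish on $C\setminus\{0\}$, which is connected because
$r\ge2$. So $c_i$ has constant sign there, and (ii) holds.

We show that \eqref{dominant} holds for some $i$ if $r<n$. Let $(i,\sigma)$ be
full, and let $M\ni i$ be the set of coordinates that are constant on the
product $C\cap F_{i,\sigma}$. Then $|M|=n-r+1\ge2$. The linear span of $C$ is
generated by the $e^j$ with $j\notin M$ and one $\{0,\pm1\}$-vector supported in
$M$. The support of this vector is all of $M$, since $C$ lies in no coordinate
hyperplane. It follows that $M$ consists of those $j$ for which $e^j$ is not in
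the span of $C$, so $M$ is the same for all full pairs. It also follows that,
for each $c\in C$, the numbers $|c_j|$ with $j\in M$ are equal. As the cones of
the full pairs cover $C$, \eqref{dominant} holds for every $i\in M$.

Condition \eqref{dominant} also holds if all full pairs have the same first
entry. We are left with the case in which $r=n$ and there are full pairs
$(i,\sigma)$ and $(j,\tau)$ with $i\ne j$. By Lemma~\ref{LMfacet}(1), the
$(n-1)$-dimensional product $C\cap F_{i,\sigma}$ contains $\sigma e^i$.
Similarly $\tau e^j\in C$.

\medskip
Claim: Let $\sigma e^i,\tau e^j\in C$ be any signed unit vectors with $i\ne j$.
If $c\in C$, $l\notin\{i,j\}$, and $c_l$ has sign $\rho\ne0$, then
$\rho e^l\in C$.

\smallskip
For large $\lambda$, a positive multiple of $c+\lambda\sigma e^i$ lies in
$C\cap F_{i,\sigma}$. So the $l$th factor of this product contains a number of
sign $\rho$, and hence contains $\rho$. The product also contains $\sigma e^i$,
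so it contains $\sigma e^i+\rho e^l$. Likewise $\tau e^j+\rho e^l\in C$. These
two vectors lie in the product $C\cap F_{l,\rho}$, which must then contain
$\rho e^l$. This proves the claim.

\medskip
Since $C$ lies in no coordinate hyperplane, the claim shows that $C$ contains a
signed unit vector on every axis. As $n\ge3$, the claim can then be applied to
every $l\in[n]$. Thus $c_le^l\in C$ for all $c\in C$ and all $l$, which gives
(iii).
\end{proof}

\begin{lemma}\label{LMglue}
In case {\rm(iii)}, $T$ has the form \eqref{Tform} with $I=\emptyset$.
\end{lemma}
\begin{proof}
Let $A=C\cap\{0,\pm1\}^n$. This is a product set containing $0$, and $h$ is
integer-valued on it. For signed unit vectors $u,v\in A$ on different axes put
\[
 k(u,v)=h(u)+h(v)-h(u+v)\ge0 .
\]
Let $a\in A$ and $i\in\supp a=\{j\mid a_j\ne0\}$. Separability of $h$ on
$C\cap F_{i,a_i}$ gives
\begin{align}
 h(a)&=h(a_ie^i)+\sum_{j\in\supp a\setminus\{i\}}
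        \bigl(h(a_ie^i+a_je^j)-h(a_ie^i)\bigr)\notag\\
     &=\sum_{j\in\supp a}h(a_je^j)
        -\sum_{j\in\supp a\setminus\{i\}}k(a_ie^i,a_je^j).\label{hexp}
\end{align}
Consider a triple $u,v,w\in A$ of signed unit vectors on three different axes.
Applying \eqref{hexp} to $a=u+v+w$ with the three possible choices of $i$, we
get $k(u,v)=k(u,w)=k(v,w)$. Every pair extends to such a triple, since $n\ge3$.
Any triple can be turned into any other by replacing one member at a time, and
each replacement retains a pair. So $k(u,v)$ is a constant integer $k\ge0$, and
\eqref{hexp} becomes
\begin{equation}\label{hsum}
 h(a)=k+\sum_{j\in\supp a}\bigl(h(a_je^j)-k\bigr)\qquad(a\in A\setminus\{0\}).
\end{equation}

Put $\alpha_j=k-h(-e^j)$ and $\beta_j=h(e^j)-k$, allowing $\alpha_j=-\infty$ or
$\beta_j=+\infty$. If both are finite, take a signed unit vector $u\in A$ on
another axis. Convexity of $h$ and \eqref{hsum} give
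\[
 2h(u)\le h(u+e^j)+h(u-e^j)=2h(u)+\beta_j-\alpha_j .
\]
So $B_j=\{t\in\ZZ\mid\alpha_j\le t\le\beta_j\}$ is nonempty in all cases.

By \eqref{Tcap}, Lemma~\ref{LMfacet}(2) and \eqref{hsum}, an integer point $x$
lies in $T$ if and only if
\[
 \sum_{j:\,a_j=1}(x_j-\beta_j)+\sum_{j:\,a_j=-1}(\alpha_j-x_j)\le k
\]
for all $a\in A\setminus\{0\}$. Since $k\ge0$, we may include $a=0$. The maximum
of the left-hand side over $A$ is $\sum_j\dist(x_j,B_j)$.
\end{proof}

We now complete the proof of (b)$\Rightarrow$(c). In case (i) of
Lemma~\ref{LMcone}, \eqref{Tcap} shows that
$T=\{x\mid\alpha\le s\cdot x\le\beta\}$ with $\alpha=-h(-s)$ and $\beta=h(s)$.
The set $\{0,s\}+T$ consists of the integer points with
$s\cdot x\in[\alpha,\beta]\cup[\alpha+n,\beta+n]$. Its intersection with the
first axis has a gap unless $\alpha+n\le\beta+1$. So $T$ is of type (T3).

In case (ii) we have $T=T_{i,\sigma}$. Hence in cases (ii) and (iii), $T$ has
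the form \eqref{Tform}, by Lemmas \ref{LMfacet} and \ref{LMglue}. No $B_j$
equals $\ZZ$, because $T$ has no free coordinate. Suppose that $T$ is of neither
type (T1) nor type (T4). Then $n\ge5$ and $|J|\ge3$, and $k\ge1$ if
$I=\emptyset$. After sign changes, a translation and a renumbering, we may
assume that
\[
 s_i=1\ \ (i\in I),\qquad\max B_j=0\ \ (j\in J),\qquad
 \{3,4,5\}\subseteq J,\qquad k\ge1 .
\]
When $I\ne\emptyset$, the last condition is arranged by translating along an
axis in $I$. Now $ke^1$ and $(k-1)e^1+e^2$ lie in $T$, and every $x\in T$ that
vanishes outside the first five coordinates satisfies
\begin{equation}\label{five}
 x_1+x_2+\max(x_3,0)+\max(x_4,0)+\max(x_5,0)\le k .
\end{equation}
Let $d=e^1+e^2-e^3-e^4-e^5$. The points $ke^1$ and $(k-1)e^1+e^2+d$ of
$\{0,d\}+T$ have midpoint
\[
 u=(k,\,1,\,-\tfrac12,\,-\tfrac12,\,-\tfrac12,\,0,\dots,0).
\]
No $z\in N(u)$ lies in $T$, by \eqref{five}. If $z\in N(u)$ and $z-d\in T$, then
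\eqref{five} gives $z_3+z_4+z_5\le-2$. But $u_3+u_4+u_5=-3/2$. Therefore $u$ is
not in the convex hull of $(\{0,d\}+T)\cap N(u)$, contrary to (b). \qed

\section{Concluding Remarks}
\label{SCconcl}

Table~\ref{TBsummary} sets the earlier sufficient conditions beside the exact
conditions obtained here.

\begin{table}[ht]
\caption{When an operation preserves integral convexity}
\label{TBsummary}
\begin{center}\small
\begin{tabular}{l|l|l}
\hline
operation & known sufficient condition & exact condition\\
\hline\hline
$f\circ K$ & separable convolution \cite{MM19},
 & $K$ integrally convex and\\
 & projection \cite{MM19}, splitting \cite{Mnet}
 & all $\kappa_{Q,p}$ separable (Th.~\ref{THkernel})\\
\hline
$f_1\convZ\cdots\convZ f_r$ & supports $[n],\{1\},\dots,\{n\}$ \cite{MM19}
 & acyclic incidence graph (Th.~\ref{THforest})\\
\hline
$f\convZ\varphi$ & $\varphi$ separable convex \cite{MM19}
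 & the same (Th.~\ref{THconverse})\\
\hline
$S+T$ & $T$ a box \cite{MM19}
 & (T1)--(T4), up to free\\
 & & coordinates (Th.~\ref{THsummand})\\
\hline
\end{tabular}
\end{center}
\end{table}

The passive variables $w$ are needed for the necessity part of
Theorem~\ref{THkernel}. If only $l=0$ is allowed, further kernels preserve
integral convexity. Trivial examples are the kernels that confine $y$ to one
cell. A less trivial phenomenon appears for sets: by Lemma~\ref{LMball}, the
kernel $\delta_{D_1}(y-x)$ preserves integrally convex subsets of $\ZZ^n$ for
$2\le n\le4$, although it violates condition (d). Theorems \ref{THconverse} and
\ref{THsummand} settle the case $l=0$ for kernels that depend only on $y-x$. We
have not classified general kernels in that case.

\end{document}
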